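# Efficient learning of linear simple matrix languages without evenness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every linear simple matrix grammar of fixed degree can be learned from membership and equivalence queries in time polynomial in its size, its rank and the length of the longest counterexample. The rank is a parameter of Hankel type. It is at most one for the deterministic even grammars of Fernau [9], and it is polynomially bounded for many grammars that are neither even nor deterministic. The learnable languages include one that is not context-free, has no congruential multiple context-free grammar, and cannot be made regular by any length-dependent permutation of letters.

## 1 Introduction

Angluin [2] proved that deterministic finite automata can be learned in polynomial time from a minimally adequate teacher (MAT), who answers membership and equivalence queries. Takada [17, 18] used control sets to carry this result over to even linear and even equal matrix languages. Fernau [9, Theorem 5.1] extended it to the deterministic even linear simple matrix grammars of each fixed degree, and Fernau and Sempere [10] treated other families of permutations. In these reductions, the length of a word determines the order in which its letters are generated, and the learner knows this order. Fernau remarks that his arguments do not cover all ratios of the $k$-linear grammars of [1] uniformly.

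Several other MAT algorithms are relevant. The learners for multiplicity automata [4, 5] handle unambiguous automata, and hence unambiguous control sets, but they also need a known reading order. Shirakawa and Yokomori [14] learn c-deterministic context-free grammars, and Yokomori [19] learns deterministic two-tape automata. Takada [16] allows more tapes, using structural information. Clark [8] and Yoshinaka and Clark [20] learn congruential context-free and multiple context-free grammars.

In this paper, the order of generation is unknown and may depend on the letters generated. We improve Fernau's theorem in three ways:

- One algorithm learns every linear simple matrix grammar of degree $n$, size $s$ and finite rank $r$ in time $C_n(s+r)^{O(n^2)}(\ell+1)^{O(n)}$, where $\ell$ is the length of the longest counterexample (Theorem 5.1). In particular, evenness can be weakened to a condition we call *stability*, and determinism can simultaneously be weakened to bounded ambiguity. The theorem also covers all c-deterministic linear grammars and all congruential linear simple matrix grammars.
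- For unambiguous $k$-linear simple matrix grammars in normal form, the time is polynomial in the degree as well. Neither the degree nor the ratio has to be known (Corollary 5.3).
- For *rigid* grammars, all conjectures can be linear simple matrix grammars (Theorem 5.4). This class contains Fernau's grammars and the deterministic $n$-tape automata. It also generates a language outside the permutation, context-free and congruential classes (Theorem 6.1).

In the first two results, the conjectures are finite tables that can be evaluated in polynomial time, rather than grammars. We do not treat the branching grammars of [8, 14, 20].

Measuring progress by dimension comes from [4, 5]. Collecting all decompositions of a positive counterexample, and deleting refuted rules, follows the approach of [14]. The new ingredient is a conjecture made of linear identities between contexts, each restricted to a linear set of lengths. Such a conjecture can use the true order of generation without identifying it.

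Section 2 gives the definitions and examples. Section 3 describes the lengths that occur in derivations, and Section 4 introduces the conjectures. Section 5 contains the learning algorithms. Section 6 separates our classes from earlier ones and shows some limits. Section 7 lists open questions.

## 2 Definitions and examples

Fix a finite alphabet $\Sigma$, and let $\lambda$ be the empty word. Ranks of 0–1 matrices and equations between membership values are taken over $\mathrm{GF}(2)$.

A *linear simple matrix grammar* of degree $n$ [12], or SL($n$) grammar, has a start symbol $S$, disjoint nonterminal alphabets $V_1,\dots,V_n$, and finitely many matrices of three kinds:

1. initial matrices $(S\to A_1\cdots A_n)$;
2. nonterminal matrices $(A_1\to x_1B_1y_1,\dots,A_n\to x_nB_ny_n)$;
3. terminal matrices $(A_1\to x_1,\dots,A_n\to x_n)$.

Here $A_i,B_i\in V_i$ and $x_i,y_i\in\Sigma^*$. The rules of a matrix are applied simultaneously. We assume that every matrix occurs in some terminal derivation. The *size* $s$ of a grammar $G$ is two plus the number of matrices plus the number of occurrences of terminals in them. We write $L=L(G)$ and let $\chi$ be the characteristic function of $L$.

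Put $d=2n$. A *frame* is a tuple $c=(x_1,y_1,\dots,x_n,y_n)$ of words. Frames form a cancellative monoid with unit $1=(\lambda,\dots,\lambda)$ under

$$(x_i,y_i)_{i\le n}\cdot(x_i',y_i')_{i\le n}=(x_ix_i',\,y_i'y_i)_{i\le n}.$$

The frame $c$ has *filling* $(x_1y_1,\dots,x_ny_n)$, *yield* $\langle c\rangle=x_1y_1\cdots x_ny_n$, and *shape*

$$\mathrm{sh}(c)=(|x_1|,|y_1|,\dots,|x_n|,|y_n|)\in\mathbb N^d.$$

Shapes add under multiplication, and $\langle cz\rangle$ depends only on $c$ and the filling of $z$.

A *cut* of a word $w$ is a pair $(c,z)$ with $\langle cz\rangle=w$. We call $c$ its left half and $z$ its right half. A cut is a factorization of $w$ into $4n$ factors. It is therefore determined by $w$ and the two shapes, and $w$ has at most $(|w|+1)^{4n}$ cuts.

We view $G$ as a graph. Its *states* are $S$, a final state $\bot$, and the $n$-tuples of nonterminals occurring in matrices. There are at most $s$ states. Each matrix is an edge, labelled $1$, $(x_i,y_i)_i$ or $(x_i,\lambda)_i$ according to its kind. Terminal matrices lead to $\bot$. The label of a path is the product of its edge labels. The derivations of $w$ are then the paths from $S$ to $\bot$ whose label has yield $w$.

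Let $\mathrm{In}(A)$ be the set of labels of paths from $S$ to $A$, and $\mathrm{Out}(A)$ the set of labels of paths from $A$ to $\bot$. We attach two possibly infinite matrices to each state $A$. Both have entries $\chi(\langle cz\rangle)$.

- $H_A$ has a row $H_A(c)$ for each $c\in\mathrm{In}(A)$, and a column for every frame $z$ with $\mathrm{sh}(z)\in\mathrm{sh}(\mathrm{Out}(A))$.
- $H'_A$ has a row for each $z\in\mathrm{Out}(A)$, and a column for every frame $c$ with $\mathrm{sh}(c)\in\mathrm{sh}(\mathrm{In}(A))$.

The *outer rank* of $G$ is $\max_A\operatorname{rank}H_A$, and the *inner rank* is $\max_A\operatorname{rank}H'_A$. The *rank* of $G$ is the smaller of the two. It may be infinite.

We need two restrictions on grammars.

$G$ is *stable* if the following holds for every state $A$. Whenever $H_A$ has entry 1 in a row $c\ne1$ and a column $z$, there is a state $B$ such that $c\in\mathrm{In}(B)$ and some member of $\mathrm{Out}(B)$ has the same filling as $z$. Thus the surrounding terminals and the lengths of the holes force the contents of the holes to form a constituent. They need not determine its nonterminals.

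For a terminal edge $e$ and a state $A\ne\bot$ from which $e$ can be reached, let $\Gamma(A,e)$ be the smallest coset of a subgroup of $\mathbb Z^d$ containing the shapes of all paths from $A$ that end with $e$. Put $\Gamma(\bot,e)=\{0\}$. We call $G$ *rigid* if

$$\chi(\langle cz\rangle)=\chi(\langle c'z\rangle)\qquad\text{whenever } c,c'\in\mathrm{In}(A)\text{ and }\mathrm{sh}(z)\in\Gamma(A,e).$$

In a rigid grammar all rows of each $H_A$ coincide, so the rank is at most one.

**Proposition 2.1** *If $G$ is stable and every word has at most $k\ge1$ derivations, then the outer rank of $G$ is at most $s^k$.*

**Proof:** Let $I_B$ be the set of labels of those paths from $S$ to $B$ whose last edge has a label other than $1$. Let $O_B$ be the set of frames having the same filling as a member of $\mathrm{Out}(B)$. For a row $c\ne1$ and a column $z$ of $H_A$, let $j$ be the number of states $B$ with $c\in I_B$ and $z\in O_B$.

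Each such $B$ gives a derivation of $\langle cz\rangle$. Different states give different derivations, because a path has at most one prefix with label $c$ whose last edge is not labelled $1$. Hence $j\le k$. Conversely, if $\langle cz\rangle\in L$, take the state provided by stability and move back along edges labelled $1$. This shows $j\ge1$.

Consequently $\chi(\langle cz\rangle)\equiv 2^j-1\pmod 2$, that is,

$$\chi(\langle cz\rangle)=\sum_Q\Big[c\in\bigcap_{B\in Q}I_B\Big]\Big[z\in\bigcap_{B\in Q}O_B\Big].$$

Here brackets denote truth values, and $Q$ ranges over the nonempty sets of at most $k$ states other than $S$. There are at most $s^k-1$ terms, each of rank at most one. The row $c=1$ adds at most one to the rank. □

**Example 2.2** Let $\pi\in\mathbb N^d$ have coordinate sum $|\pi|>0$. Say that $G$ has *pace* $\pi$ if

- every nonterminal matrix has shape $\pi$;
- every terminal matrix has fewer than $|\pi|$ terminals;
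- terminal matrices with equally many terminals have the same shape.

We call $G$ a *normal form grammar of ratio $p:q$* if $\pi=(p,q,\dots,p,q)$ and terminal matrices produce terminals only in the last component. Ratio $1:1$ is the even normal form of [9].

In a grammar with a pace, the length of a word determines the sequence of shapes in its derivations. Suppose $c\in\mathrm{In}(A)$, $z_0\in\mathrm{Out}(A)$, $\mathrm{sh}(z)=\mathrm{sh}(z_0)$ and $\langle cz\rangle\in L$. A derivation of $\langle cz\rangle$ has the same sequence of shapes as one of $\langle cz_0\rangle$, so it passes through the cut $(c,z)$. Hence $G$ is stable.

Call a grammar *deterministic* if it has one initial matrix and no two nonterminal matrices have the same left side and label. (The single initial matrix is implicit in [9].) A deterministic grammar with a pace is rigid. The condition is trivial at $S$ and $\bot$, so let $A$ be another state and $c\in\mathrm{In}(A)$. A shape in $\Gamma(A,e)$ equals $\mathrm{sh}(e)+t\pi$ for an integer $t$, and $t\ge0$ because $e$ has fewer than $|\pi|$ terminals. For $z$ of this shape, any derivation of $\langle cz\rangle$ passes through the cut $(c,z)$, and by determinism it does so in state $A$. Thus $\langle cz\rangle\in L$ iff $z\in\mathrm{Out}(A)$.

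**Example 2.3** Consider a deterministic $n$-tape automaton [13]. Each state selects the tape to be read next, and each tape ends with a marker $\#$. The automaton accepts if it is in a final state after reading all markers. Encode its inputs as $u_1\#\cdots u_n\#$.

A grammar for the accepted inputs first produces the frame $(\lambda,\#,\dots,\lambda,\#)$. It then simulates the automaton in states $(q,J)$, where $J$ is the set of finished tapes. Reading a letter on tape $i\notin J$ produces that letter to the left of the $i$th nonterminal. Reading the marker produces nothing and adds $i$ to $J$.

All shapes in $\Gamma((q,J),e)$ vanish in the components belonging to $J$. For $z$ of such a shape and $c\in\mathrm{In}((q,J))$, we have $\langle cz\rangle\in L$ iff the filling of $z$ contains no marker and is accepted from $(q,J)$. So the grammar is rigid.

**Example 2.4** A linear grammar is c-deterministic [14] if $S\Rightarrow^*uAv$ implies that $A$ generates exactly the words $z$ with $uzv\in L$. Its outer rank is then at most one. In a congruential grammar [8, 20], all tuples derived from one state are interchangeable in every context. Its inner rank is then at most one.

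**Example 2.5** Let $G_0$ have the matrices $(S\to A_1A_2)$, $(A_1\to\lambda,A_2\to\lambda)$ and

$$(A_1\to aA_1a,\ A_2\to aA_2a),\quad(A_1\to bA_1b,\ A_2\to bA_2b),\quad(A_1\to\#A_1,\ A_2\to\#A_2).$$

Let $h$ be the morphism erasing $\#$, and let $R$ denote reversal. Then $G_0$ generates

$$L_0=\{ww\mid w\in P\},\qquad P=\{x\,h(x)^R\mid x\in\{a,b,\#\}^*\}.$$

If $x\,u\,h(x)^R=y\,h(y)^R$, comparing lengths shows that $y$ is not a proper prefix of $x$. So $x$ is a prefix of $y$. It follows that $x\,u\,h(x)^R\in P$ iff $u\in P$.

All shapes in the cosets $\Gamma(A,e)$ have the form $(i,j,i,j)$. For $z$ of such a shape with filling $(z_1,z_2)$, and $c\in\mathrm{In}((A_1,A_2))$, we get $\langle cz\rangle\in L_0$ iff $z_1=z_2\in P$. Hence $G_0$ is stable and rigid.

## 3 Shapes of derivations

The learner does not know the sets $\mathrm{sh}(\mathrm{Out}(A))$. We show that they are unions of sets from a short explicit list.

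For an integer $\kappa\ge1$, put $\beta(\kappa)=2\,d!\,\kappa^{2d+1}$. Let $\mathcal T_\kappa$ be the family of sets

$$v+\mathbb Np_1+\dots+\mathbb Np_d,\qquad v\in\{0,\dots,\beta(\kappa)\}^d,\quad p_i\in\{0,\dots,\kappa-1\}^d.$$

We call them *types*. Up to a factor depending only on $n$, there are $\kappa^{O(n^2)}$ types. Whether a shape with entries at most $\ell$ belongs to a type can be decided by trying $(\ell+1)^d$ coefficient vectors.

The next lemma is a form of the description of Parikh images due to Kopczyński and To [11]. We include a proof with the constants we use.

**Lemma 3.1** *If $\kappa\ge s$, then each set $\mathrm{sh}(\mathrm{Out}(A))$ is a union of members of $\mathcal T_\kappa$.*

**Proof:** Take a path from $A$ to $\bot$ of shape $\sigma$, and mark the first occurrence of each state. If the path has at least $\kappa^2$ edges, then some $\kappa$ consecutive edges all end at unmarked positions. These edges contain a simple cycle, whose removal preserves the set of visited states.

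Repeat this until fewer than $\kappa^2$ edges remain. The remaining path has a shape $v_0$ with entries at most $\kappa^3$. Let $C$ be the set of nonzero shapes of the removed cycles. Their entries are smaller than $\kappa$, so $|C|\le\kappa^d$. Each removed cycle can be inserted into the remaining path arbitrarily often. Therefore

$$\sigma\in v_0+\sum_{p\in C}\mathbb Np\ \subseteq\ \mathrm{sh}(\mathrm{Out}(A)).$$

Among the finitely many representations $\sigma=v_0+\sum k_pp$ with $k_p\in\mathbb N$, choose the lexicographically greatest. Put $\Delta=d!\,\kappa^d$. By Cramer's rule, any $d+1$ members of $C$ satisfy a nontrivial integer relation with coefficients of absolute value at most $\Delta$. If $d+1$ of the $k_p$ were at least $\Delta$, we could both add and subtract such a relation, and one of the results would be lexicographically greater.

So at most $d$ coefficients are at least $\Delta$. Use their vectors as periods, padded with zero vectors, and add all other terms to $v_0$. The resulting offset has entries at most $\kappa^3+\kappa^{d+1}\Delta\le\beta(\kappa)$. This gives a type that contains $\sigma$ and is contained in $\mathrm{sh}(\mathrm{Out}(A))$. □

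Let $\mathcal C_\kappa$ be the family of cosets $v+\mathbb Zp_1+\dots+\mathbb Zp_d$ in which all entries of $v,p_1,\dots,p_d$ are integers of absolute value at most $d\beta(\kappa)$.

**Lemma 3.2** *If $\kappa\ge s$, then each $\Gamma(A,e)$ belongs to $\mathcal C_\kappa$.*

**Proof:** Apply the proof of Lemma 3.1 to the graph from which all terminal edges except $e$ have been deleted. The shapes of the paths from $A$ to $\bot$ form a union of types $v_i+\sum_j\mathbb Np_{ij}$. Hence $\Gamma(A,e)=v_1+\Lambda$, where the group $\Lambda$ is generated by the vectors $v_i-v_1$ and $p_{ij}$. Their entries have absolute value at most $\beta(\kappa)$.

Choose a maximal linearly independent subset $u_1,\dots,u_t$ of these generators. A lattice of rank $t$ containing independent vectors $u_1,\dots,u_t$ has a basis of vectors $\sum_j\theta_ju_j$ with $0\le\theta_j\le1$ [7, Chapter I]. Such a basis of $\Lambda$ satisfies the required bound. □

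## 4 Describing languages by linear equations

A *table* consists of two finite sets $K$ and $E$ of frames, an integer $\kappa\ge1$, and the values $\chi(\langle cz\rangle)$ for $c\in K$ and $z\in E\cup\{1\}$. For $\tau\in\mathcal T_\kappa$, let

$$R_\tau=\Big\{\alpha\in\mathrm{GF}(2)^K\ \Big|\ \sum_{c\in K}\alpha_c\,\chi(\langle cz\rangle)=0\text{ for all }z\in E\text{ with }\mathrm{sh}(z)\in\tau\Big\}.$$

This is the space of identities of type $\tau$ that the table has not refuted.

Introduce an unknown $X_u$ for each word $u$. For a word $w$, the system $\mathcal E(w)$ consists of the following equations:

(a) $X_{\langle c\rangle}=\chi(\langle c\rangle)$, for $c\in K$;

(b) $\sum_{c\in K}\alpha_cX_{\langle cz\rangle}=0$, for each right half $z$ of a cut of $w$, each $\tau\in\mathcal T_\kappa$ containing $\mathrm{sh}(z)$, and each $\alpha$ in a basis of $R_\tau$.

The table *accepts* $w$ if $\mathcal E(w)$ has no solution with $X_w=0$. For fixed $n$, Gaussian elimination decides this in time polynomial in $|w|$, $\kappa$ and the size of the table. No queries are needed.

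For the analysis only, associate with each edge $e$ from $A$ to $B$, with label $f$, the set and the vector space

$$K_e=\{c\in K\cap\mathrm{In}(A)\mid cf\in K\},\qquad W_e=\operatorname{span}\{H_A(c)\mid c\in K_e\}.$$

Both can only grow when $K$ grows.

**Lemma 4.1** *Let $\kappa\ge s$, and let $w\in L$ be rejected by the table. Adding all left halves of cuts of $w$ to $K$ strictly increases $\sum_e\dim W_e$.*

**Proof:** Fix a derivation of $w$ with edges $e_1,\dots,e_T$, labels $f_1,\dots,f_T$ and states $S=A_0,\dots,A_T=\bot$. Put $c_t=f_1\cdots f_t$ and $z_t=f_{t+1}\cdots f_T$. Each $(c_t,z_t)$ is a cut of $w$, so after the addition we have $c_t\in K_{e_{t+1}}$. Suppose that no dimension increases. Then, already before the addition,

$$H_{A_t}(c_t)\in W_{e_{t+1}}\qquad(0\le t<T).\tag{1}$$

Let $X$ be any solution of $\mathcal E(w)$ for the original table. We construct vectors $\alpha^t$, supported on $K\cap\mathrm{In}(A_t)$, such that

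$$\sum_c\alpha^t_c\,H_{A_t}(c)=H_{A_t}(c_t)\qquad\text{and}\qquad X_w=\sum_c\alpha^t_c\,X_{\langle cz_t\rangle}.\tag{2}$$

For $t=0$, the row $H_S(1)$ is nonzero, since it has entry 1 in column $z_0$. By (1), $K_{e_1}$ is nonempty. As $\mathrm{In}(S)=\{1\}$, this gives $1\in K$. Let $\alpha^0$ be the unit vector at $1$.

Assume (2) for some $t<T$, and write $f=f_{t+1}$. By (1), there is a vector $\eta$ supported on $K_{e_{t+1}}$ with

$$\sum_c\eta_c\,H_{A_t}(c)=H_{A_t}(c_t).\tag{3}$$

Lemma 3.1 provides a type $\tau$ with $\mathrm{sh}(z_t)\in\tau\subseteq\mathrm{sh}(\mathrm{Out}(A_t))$. Every frame with shape in $\tau$ is a column of $H_{A_t}$. Hence (2) and (3) imply $\alpha^t-\eta\in R_\tau$. The equations (b) for $z_t$ and $\tau$ now give

$$X_w=\sum_c\eta_c\,X_{\langle cz_t\rangle}=\sum_c\eta_c\,X_{\langle(cf)z_{t+1}\rangle}.$$

Define $\alpha^{t+1}_{cf}=\eta_c$ for $c\in K_{e_{t+1}}$, and let all other coordinates be zero. This vector is supported on $K\cap\mathrm{In}(A_{t+1})$ and satisfies the second equation of (2). If $z$ is a column of $H_{A_{t+1}}$, then $fz$ is a column of $H_{A_t}$. Reading (3) in these columns gives the first equation of (2).

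Finally, $z_T=1$. The equations (a), together with (2) for $t=T$, give

$$X_w=\sum_c\alpha^T_c\,\chi(\langle c\rangle)=\chi(\langle c_T\rangle)=1.$$

Since $X$ was arbitrary, the table accepts $w$. This is a contradiction. □

**Remark 4.2** Let $Z_A$ be the set of columns of $H_A$. Concerning cuts, columns and types, the proof uses only three facts:

1. the cuts $(c_t,z_t)$ of a derivation are among the cuts considered;
2. $1\in Z_\bot$, and $fZ_B\subseteq Z_A$ for every edge from $A$ to $B$ with label $f$;
3. for $A\ne\bot$, the shape of each member of $\mathrm{Out}(A)$ lies in a type all of whose frames belong to $Z_A$.

**Remark 4.3** Reverse all edges and reverse the multiplication of frames, keeping yields and shapes. This exchanges $S$ with $\bot$, In with Out, the two halves of a cut, and $H_A$ with $H'_A$. The monoid is still cancellative, shapes still add, and no edge enters the new start state. The proofs of Lemmas 3.1 and 4.1 therefore apply to the resulting *mirrored* tables.

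## 5 An application to learning theory

The learner knows $\Sigma$. A membership query returns $\chi(w)$. An equivalence query presents a conjecture, and the teacher either confirms it or returns an arbitrary word on which it is wrong. Our time bounds hold at every moment of a run, with $\ell$ the length of the longest counterexample received so far.

### 5.1 Grammars of finite rank

For a given degree $n$, start with $K=E=\emptyset$ and $\kappa=1$, and repeat:

1. Fill in the table by membership queries and submit it. Stop if it is correct. Otherwise let $w$ be the counterexample.
2. Query $\chi(u)$ for each unknown $X_u$ occurring in $\mathcal E(w)$.
3. If these values violate an equation (b), add the frame $z$ of that equation to $E$.
4. Otherwise, add all left halves of cuts of $w$ to $K$, and increase $\kappa$ by one.

**Theorem 5.1 (Learnability)** *There is a deterministic MAT learner with the following property. If the target language has an* SL($n$) *grammar of size $s$ and finite rank $r$, the learner identifies it exactly in time*

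$$C_n\,(s+r)^{O(n^2)}\,(\ell+1)^{O(n)},$$

*where $C_n$ depends only on $n$. The learner is not told $n$, $s$ or $r$. Its conjectures are tables and mirrored tables.*

**Proof:** Suppose first that $n$ is known and that the outer rank is $r$.

Whenever step 4 is executed, the assignment $X_u=\chi(u)$ solves $\mathcal E(w)$. If $w\notin L$, the table would therefore reject $w$, and $w$ would not be a counterexample. So $w\in L$, and the table rejects it.

Once $\kappa\ge s$, Lemma 4.1 shows that each execution of step 4 increases $\sum_e\dim W_e$. This sum is at most $sr$. Hence step 4 is executed fewer than $s(r+1)$ times, and throughout the run

$$\kappa\le s(r+1),\qquad |K|\le s(r+1)(\ell+1)^{4n}.$$

While $K$ and $\kappa$ stay fixed, no space $R_\tau$ grows. Each execution of step 3 removes the violated identity from its space and so lowers that space's dimension. There are thus at most $|\mathcal T_\kappa|\,|K|$ consecutive executions of step 3.

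It follows that the algorithm stops, and it stops only with a correct table. Each round handles a system of at most $|K|+(\ell+1)^{4n}|\mathcal T_\kappa|\,|K|$ equations and queries words of length at most $2\ell$. The set $E$ grows by at most one frame per round. This gives the stated time.

If the inner rank is $r$, the same argument applies to mirrored tables, by Remark 4.3.

Finally, run both versions for all degrees in parallel. In stage $j$, give one computation step to each copy of degree at most $j$, and stop as soon as some conjecture is confirmed. This has only polynomial overhead, so the form of the bound is unchanged. □

Proposition 2.1 now gives the promised weakening of both of Fernau's hypotheses.

**Corollary 5.2** *For fixed $n$ and $k$, the stable* SL($n$) *grammars with at most $k$ derivations per word are MAT learnable in polynomial time.* □

The control alphabet in [9] has more than $|\Sigma|^{2n}$ letters. For grammars with a ratio, this exponential dependence on the degree can be removed.

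**Corollary 5.3** *One MAT learner, given only $\Sigma$, learns all unambiguous normal form grammars of all degrees $n$ and all ratios $p:q$ in time polynomial in $s+n+p+q+\ell$, with an absolute exponent.*

**Proof:** Suppose first that $n,p,q$ are known, and let $\pi=(p,q,\dots,p,q)$. Call a frame *terminal* if its only possibly nonempty entry is $x_n$, and $|x_n|<|\pi|$. Every word has a unique factorization $w=\langle f_1\cdots f_tg\rangle$ with $\mathrm{sh}(f_i)=\pi$ and $g$ terminal.

Run the algorithm using only the at most $|w|+2$ cuts of this factorization, and the single type

$$\tau=\{t\pi+\mathrm{sh}(g)\mid t\ge0,\ g\text{ terminal}\}.$$

In the analysis, let $Z_\bot=\{1\}$, and for $A\ne\bot$ let $Z_A$ consist of all frames with shape in $\tau$. The conditions of Remark 4.2 hold.

For $A\ne\bot$, $c\in\mathrm{In}(A)$ and $z\in Z_A$, any derivation of $\langle cz\rangle$ passes through the cut $(c,z)$. By unambiguity,

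$$\chi(\langle cz\rangle)=\sum_{B\ne S,\bot}[c\in\mathrm{In}(B)]\,[z\in\mathrm{Out}(B)].$$

So the enlarged matrices have rank at most $s$. Step 4 is executed at most $s^2$ times, and $|K|\le s^2(\ell+2)$. Step 3 is executed at most $|K|$ times in a row. The time is therefore polynomial with an absolute exponent.

If the parameters are unknown, give one step in stage $j$ to each copy with $n,p,q\le j$. □

### 5.2 Grammars as conjectures

**Theorem 5.4** *For each fixed $n$, the rigid* SL($n$) *grammars are MAT learnable in time polynomial in $s$ and $\ell$, with* SL($n$) *grammars as conjectures.*

**Proof:** The learner keeps a set $K$ of frames and an integer $\kappa$, initially $\{1\}$ and $1$. It builds a grammar with states $S$, $\bot$ and $[c,\gamma]$, for $c\in K$ and $\gamma\in\mathcal C_\kappa$. Each state $[c,\gamma]$ has its own $n$ nonterminals. The edges lead

- from $S$ to each $[1,\gamma]$, with label $1$;
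- from $[c,\gamma]$ to $[c',\gamma']$, with label $f$, whenever $cf\in K$ and $\mathrm{sh}(f)+\gamma'\subseteq\gamma$;
- from $[c,\gamma]$ to $\bot$, with label $1$, whenever $0\in\gamma$ and $\langle c\rangle\in L$.

There are at most $|K|^3|\mathcal C_\kappa|^2$ edges of the second kind. Inclusion of cosets is decidable in polynomial time by integer linear algebra.

After a positive counterexample, the learner adds the left halves of all its cuts to $K$, increases $\kappa$ by one, and rebuilds the grammar.

After a negative counterexample $w$, it finds a derivation of $w$ in the conjecture. This is a reachability problem on pairs consisting of a state and a cut of $w$. Let the derivation visit $[c_0,\gamma_0],\dots,[c_T,\gamma_T]$, with labels $f_1,\dots,f_T$ between these states, and put $z_t=f_{t+1}\cdots f_T$. Backward induction gives $\mathrm{sh}(z_t)\in\gamma_t$. We have $\langle c_0z_0\rangle=w\notin L$ and $\langle c_Tz_T\rangle\in L$. Membership queries therefore find a $t$ with

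$$\langle c_{t-1}f_tz_t\rangle\notin L,\qquad\langle c_tz_t\rangle\in L.$$

The learner deletes the edge used at step $t$.

Call an edge of the second kind *correct* if $cf,c'\in\mathrm{In}(B)$ and $\gamma'=\Gamma(B,e)$ for some state $B$ and terminal edge $e$ of the target. By rigidity, a correct edge is never deleted.

Now let $\kappa\ge s$. Consider a derivation of a word $w$ in the target, with edges $e_1,\dots,e_T$, labels $f_1,\dots,f_T$ and states $A_0,\dots,A_T$. Suppose that all $K_{e_t}$ are nonempty. Choose $c_{t-1}\in K_{e_t}$ for each $t$, so that $c_0=1$, and put $c_T=c_{T-1}f_T$.

The cosets $\gamma_t=\Gamma(A_t,e_T)$ belong to $\mathcal C_\kappa$ by Lemma 3.2. Their minimality gives $\mathrm{sh}(f_t)+\gamma_t\subseteq\gamma_{t-1}$. So the states $[c_t,\gamma_t]$ are joined by correct edges with labels $f_t$. Since $\gamma_T=\{0\}$ and $\langle c_T\rangle\in L$, the conjecture generates $w$.

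Consequently, once $\kappa\ge s$, every positive counterexample makes some empty set $K_e$ nonempty. There are at most $2s$ positive counterexamples, so all conjectures have polynomial size. Each negative counterexample deletes an edge, which gives a polynomial bound on their number. □

## 6 Hierarchy relations

By Example 2.2, Theorems 5.1 and 5.4 both cover all grammars of Fernau's theorem. We show that they cover strictly more languages.

Call a language *permuted regular* if, for each $N$, one can fix a permutation of the positions $1,\dots,N$ so that the rearranged words form a regular language. Every even linear simple matrix language, of any degree, has this property [9, Proposition 3.6 and Theorem 3.7]. So does the language of every grammar with a pace: list the letters in the order of generation.

**Theorem 6.1** *The language $L_0$ of Example 2.5 has a rigid grammar of degree two, but*

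1. *it is not context-free;*
2. *it has no congruential multiple context-free grammar, of any dimension;*
3. *it is not permuted regular.*

**Proof:** Claim 1. The intersection of $L_0$ with $(\#^*a)^4$ is the familiar non-context-free language $\{\#^ia\#^ja\#^ia\#^ja\mid i,j\ge0\}$.

Claim 2. In a congruential grammar, the words derived from one initial nonterminal are syntactically congruent. Its language is therefore contained in finitely many congruence classes.

Let $u\ne u'$ have the same length, and put $w=u\,h(u)^R$. Then $u\,h(u)^Rw\in L_0$ and $u'h(u)^Rw\notin L_0$. So each congruence class of $L_0$ contains at most one word of each length. But $L_0$ has at least $2^m$ words of length $4m$.

Claim 3. We use the shifting argument known from lower bounds for ordered decision diagrams [6]. Suppose that a deterministic automaton with $q$ states accepts the rearranged language. Choose an even $m$ with $2^{m/8}>q$. For $0\le j\le2m$ and $y\in\{a,b\}^m$, put

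$$w(j,y)=\#^j\,y\,\#^{2m-j}\,y^R\in P.$$

The letter $y_i$ occurs at positions $j+i$ and $4m+1-i$.

On inputs of length $8m$, interrupt the automaton when exactly half of the original positions $3m+1,\dots,4m$ have been read. There is a set $I\subseteq\{m+1,\dots,2m\}$ of $m/2$ positions that are all read or all unread. Let $J$ be the set of the $m/2$ indices $i\in\{1,\dots,m\}$ for which position $4m+1-i$ has the opposite status.

The $m^2/4$ pairs in $I\times J$ have differences between $1$ and $2m-1$. Hence, for some $j$, the set $J'=\{i\in J\mid j+i\in I\}$ has at least $m/8$ elements.

Fix $y_i=a$ outside $J'$, and let the other letters vary. Two of the resulting words $w(j,y)w(j,y)$ lead to the same state at the interruption. The automaton then accepts the hybrid that agrees with one of them on the read positions and with the other on the unread positions. The first half of this hybrid is $\#^jy'\#^{2m-j}(y'')^R$ with $y'\ne y''$. It does not belong to $P$, because erasing $\#$ from a word of $P$ leaves a palindrome. This is a contradiction. □

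Neither stability alone nor determinism alone can be expected to suffice. Angluin and Kharitonov [3] proved that nondeterministic finite automata, and finite unions of deterministic ones, are not predictable in polynomial time with membership queries, provided that testing quadratic residuosity, inverting RSA or factoring Blum integers is intractable. This excludes polynomial-time MAT learners whose conjectures can be evaluated in polynomial time.

**Proposition 6.2** *Under any of these assumptions, there is no such learner for the stable* SL(1) *grammars, and none for the deterministic* SL(1) *grammars.*

**Proof:** Let $\#$ be a new letter. A nondeterministic automaton for $M$ gives an even normal form grammar for $\{u\#^{|u|}\mid u\in M\}$, with rules $A\to aB\#$ and $A\to\lambda$. This grammar is stable.

If $M$ is the union of the languages of $t$ deterministic automata, use the rules $S\to A$, $A\to\#^iB_i$ and $B_i\to\#^{t-i}C_i\#^t$ for $1\le i\le t$. Here $C_i$ starts the right-linear grammar of the $i$th automaton. The result is a deterministic grammar of polynomial size for $\#^tM\#^t$.

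In both cases, a learner for the padded language yields one for $M$. Answer membership queries on improperly padded words negatively, evaluate conjectures on padded words, and pad the counterexamples. □

## 7 Conclusions and prospects

A linear simple matrix language can be learned efficiently without knowing the order in which its letters are generated. It suffices that the cuts used by some small grammar have small rank. Three questions remain open here.

- Can stability be dropped for unambiguous grammars of fixed degree? The grammars in Proposition 6.2 may be ambiguous, so that result does not exclude it.
- Can the tables in Corollary 5.2 be replaced by grammars? It would be particularly useful to have conjectures with a decidable equivalence problem, as in [9]. We do not claim this property for the conjectures of Theorems 5.1 and 5.4.
- Does the method extend to branching simple matrix grammars? There, replacing one constituent changes the lengths in the context of another, so the induction of Lemma 4.1 does not apply directly.
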